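# Uniformly Superlinear Convergence in the Fermat Location Problem

Claude

*Autonomous unpublished manuscript*

*Given $m$ weighted points (vertices) in $p$ dimensions, the Fermat location problem asks where the weighted sum of distances to them is least. Let $\varepsilon$ be the relative error allowed in this sum, and let $L=\ln(1/\varepsilon)$. Cohen et al. solve the problem by a randomized method in $O(mpL^3)$ operations. This paper proves: (1) a deterministic algorithm, in exact real arithmetic, needs only $O(mpL/\ln L+L^{5/2})$ operations, whatever the vertices and weights. It performs $O(mL/\ln L)$ operations on vectors, so the vector work of $r$ Weiszfeld steps yields an error of at most $r^{-cr}$ for large $r$, with $c>0$ absolute; (2) among deterministic algorithms that use only linear combinations and dot products of the vertices, no factor of smaller order than $L/\ln L$ is valid for all $m$ and $p$. Examples show that this rate is out of reach both for deterministic gradient methods and for methods confined to Ostresh's descent regions. The constants in (1) are very large, and no practical advantage is claimed.*

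The Fermat location problem, also called the Weber or geometric median problem, is usually solved by the iteration of WEISZFELD,[15] whose convergence was settled by KUHN.[8] A step costs only $O(mp)$ operations, but many steps may be needed. KATZ[7] showed that the local rate depends on the data and can be sublinear. See BECK AND SABACH[1] for a review and for global sublinear bounds.

OSTRESH[12] enlarged the set of steps known to decrease the objective function. In particular, he showed that vertices can be deleted from Weiszfeld's formula if their weights are still accounted for. He hoped that such results would lead to a very fast nongradient method. We ask how fast a method can be when its guarantee must hold for all data.

Newton methods such as that of OVERTON[13] converge quadratically, but in a neighborhood that depends on the data, and each step solves a linear system. The ellipsoid method of CHANDRASEKARAN AND TAMIR[2] and the interior point method of XUE AND YE[17] have costs linear in $L=\ln(1/\varepsilon)$, but not in the input size $mp$. Among published bounds linear in $mp$ and polynomial in $L$, the best known to me is the randomized $O(mpL^3)$ of COHEN, LEE, MILLER, PACHOCKI AND SIDFORD.[3]

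Here the factor $L^3$ is reduced to $L/\ln L$, without randomization, at the price of an additive term independent of $m$ and $p$. This is of smaller order than the number of gradient evaluations needed even on a line. We also prove that the factor is best possible for deterministic coordinate-free algorithms, when $m$ and $p$ are unrestricted.

Several ingredients are borrowed. Vertex deletion comes from Ref. [12], and the observation that the objective has at most one flat direction from Ref. [3]. We use the matrix sketch of LIBERTY.[9] Replacing groups of vertices by centers of gravity is standard in location theory,[5] and expanding the contribution of distant points is standard in particle simulation.[6] Rates of the form $r^{-cr}$ are familiar for conjugate gradients (WINTHER[16]). The lower bound is an adversary argument in the tradition of NEMIROVSKY AND YUDIN.[10] Related bounds for linear equations count matrix-vector products,[4] whereas ours counts single dot products, as in Ref. [14].

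## 1. FORMALIZATION

LET $A_1,\dots,A_m$, $m\ge2$, be distinct points of $E^p$, possibly collinear, with positive weights $w_i$ whose sum is $W$. Put

$$f(P)=\sum_i w_i\|P-A_i\|.$$

Fix a minimum point $M$, and write

$$\varphi(P)=f(P)-f(M),\qquad S(\Delta)=\{P:\varphi(P)\le\Delta\}.$$

The *relative error* of $P$ is $\varphi(P)/f(M)$. Throughout, $0<\varepsilon\le 1/100$ and $L=\ln(1/\varepsilon)$. The letters $c$ and $C$ denote positive absolute constants, not always the same.

Arithmetic is exact. A *scalar operation* is an arithmetic operation, a square root, a comparison, or the integer part of a number of size $O(L)$. Integer parts serve only to address a table; binary search could replace them at a total cost of $O(mL)$ comparisons.

A *vector operation* forms a linear combination or the dot product of two vectors, and costs $O(p)$ arithmetic operations. An algorithm is *coordinate-free* if it touches vectors only through these operations, and all its vectors, including the output, are so derived from the vertices. A Weiszfeld step is coordinate-free and takes $O(m)$ vector operations.

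THEOREM 1. *There is a deterministic coordinate-free algorithm which, for all vertices and weights, finds a point of relative error at most $\varepsilon$ with $O(mL/\ln L)$ vector operations and $O(mL/\ln L+L^{5/2})$ scalar operations. Its total cost is $O(mpL/\ln L+L^{5/2})$.*

THEOREM 2. *Let $m$ be a multiple of 16, and let $r$ be an integer with $1\le r\le m/16$. Suppose a deterministic coordinate-free algorithm computes at most $rm/16$ dot products, its other operations being unlimited. Then on some problem with $m$ vertices in $E^{m/2}$ and weights in $[1,2]$, its relative error is at least $m^{-Cr}$.*

Taking $m$ proportional to $r$ in Theorem 2, we see that the best error such algorithms can guarantee for all $m$ and $p$ with $rm$ vector operations is $r^{-\Theta(r)}$ as $r\to\infty$. More generally, the two theorems match whenever $m$ lies between $L$ and a fixed power of $L$. Theorem 2 does not cover fixed dimension, randomized algorithms, or algorithms that work on individual coordinates.

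## 2. DESCENT INEQUALITY AND PRELIMINARY LEMMAS

SPLIT the indices into complementary sets $J$ and $K$, with $P\ne A_j$ for $j\in J$. As in Ref. [12], put

$$G_J=\sum_{j\in J}\frac{w_j(P-A_j)}{\|P-A_j\|},\qquad s_J=\sum_{j\in J}\frac{w_j}{\|P-A_j\|},\qquad w_K=\sum_{i\in K}w_i .$$

Applying $b\le(a^2+b^2)/(2a)$ on $J$ and the triangle inequality on $K$ gives

$$f(P+x)\le f(P)+G_J\cdot x+\tfrac12s_J\|x\|^2+w_K\|x\|.$$

When $\|G_J\|>w_K$, the right side is minimized by Ostresh's step with the vertices of $K$ deleted, and falls by $(\|G_J\|-w_K)^2/(2s_J)$. Hence in all cases

$$\|G_J\|\le w_K+\sqrt{2s_J\varphi(P)}.\tag{1}$$

We measure curvature by second differences, which remain meaningful at vertices. Define

$$d_i(X,x)=\|X+x-A_i\|+\|X-x-A_i\|-2\|X-A_i\|,$$

$$d(X,x)=\sum_iw_id_i(X,x),\qquad s(X,t)=\sum_i\frac{w_i}{\|X-A_i\|+t}.$$

LEMMA 1. *Let $v$ be a unit vector and $t>0$. Let $r_i$ be the distance from $A_i$ to $X$, and $h_i$ its distance to the line through $X$ in direction $v$. Then*

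$$\max\left\{\frac{t^2h_i^2}{(r_i+t)^3},\ 2(t-r_i)\right\}\le d_i(X,tv)\le\frac{2t^2}{r_i+t}.$$

*Proof.* If $h_i>0$, the second derivative of $\|X+\tau v-A_i\|$ in $\tau$ is at least $h_i^2/(r_i+t)^3$ for $|\tau|\le t$. This gives the first bound, which for $h_i=0$ is just convexity. The second is the triangle inequality. Finally, the two outer distances have mean square $r_i^2+t^2$, so $d_i\le2(\sqrt{r_i^2+t^2}-r_i)\le 2t^2/(r_i+t)$. ∎

Since $\varphi\ge0$, we have

$$d(X,x)\le2\Delta\quad\text{if } X\pm x\in S(\Delta),\tag{2}$$

$$\varphi(X+tv)\le2\varphi(X)+2t^2s(X,t).\tag{3}$$

The next lemma is Liberty's sketch,[9] modified to avoid exact eigenvalues. The symbol $\preceq$ denotes the positive semidefinite order.

LEMMA 2. *Let $T$ be a sum of matrices $bb^{\mathsf T}$, the vectors $b$ arriving one at a time. For an integer $N\ge2$, one can maintain a matrix $\hat T\succeq0$ of rank at most $N$, and an orthonormal basis of its range, such that*

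$$0\preceq T-\hat T\preceq\frac{10\operatorname{tr}T}{N}\,I .$$

*Each arrival costs $N^{O(1)}$ vector and scalar operations.*

*Proof.* Add each new term to $\hat T$. If the rank becomes $N+1$, work in an orthonormal basis of the range, where $\hat T$ has least eigenvalue $\alpha>0$. Let $q$ be the least power of two with $q\ge\log_2(N+1)$. Then $\theta=(\operatorname{tr}\hat T^{-q})^{-1/q}$ lies in $[\alpha/2,\alpha]$.

Among the columns of $\hat T^{-q}$, choose $z$ to maximize $z\cdot\hat T^{-1}z/\|z\|^2$. This ratio is at least $\operatorname{tr}\hat T^{-2q-1}/\operatorname{tr}\hat T^{-2q}$, which is at least $1/(2\alpha)$ by the power mean inequality.

Put $B=\hat T-\frac12\theta I$, and replace $\hat T$ by $B-zz^{\mathsf T}/(z\cdot B^{-1}z)$. This is positive semidefinite of rank $N$. The matrix removed is positive semidefinite, with norm at most $5\alpha/2$ and trace at least $N\alpha/4$. The removed matrices sum to $T-\hat T$, and their traces to at most $\operatorname{tr}T$. ∎

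## 3. EXTENSIONS OF VERTEX DELETION

OUR FIRST extension replaces whole groups of vertices by single terms, retaining their weights. Fix a line through the origin with unit direction $v$, called the *axis*, and a length $a>0$. Write $A_i=t_iv+n_i$ with $n_i\perp v$.

With $j=\lfloor t_i/a\rfloor$, split $A_i$ into two *pieces*, at $jav+n_i$ and $(j+1)av+n_i$. Divide $w_i$ between them so that their center of gravity is $A_i$, discarding a piece of zero weight. Pieces belong to the same *cell* if they have the same axial coordinate and the same value of $\lfloor\|n_i\|/a\rfloor$.

Let cell $\gamma$ have total weight $W_\gamma$, center of gravity $Z_\gamma$, and weighted mean square distance $V_\gamma$ from that center. The *pooled function* is the convex function

$$g(X)=\sum_\gamma W_\gamma\sqrt{\|X-Z_\gamma\|^2+V_\gamma}.$$

Given a table of the cells, it is formed with $O(m)$ vector and scalar operations.

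THEOREM 3 (*Pooling Theorem*). *For all $X$, $f(X)\le g(X)$. If $X$ is within distance $a$ of the axis and $t\ge1000a$, then*

$$g(X)\le\tfrac12\,[\,f(X+tv)+f(X-tv)\,].$$

*Proof.* Splitting cannot decrease the weighted sum of distances, by convexity. Pooling replaces the mean distance to the pieces of a cell by the root mean square distance. Thus $f\le g$.

Now let $X$ be within $a$ of the axis, with $r_i,h_i$ as in Lemma 1. Put $e_i=a$ if $r_i\le8a$, and $e_i=a^2h_i^2/r_i^3$ otherwise. Lemma 1 gives $e_i\le d_i(X,9av)$.

Splitting $A_i$ adds at most $w_ia$. When $r_i>8a$, the error bound for linear interpolation shows that it adds at most $w_ia^2h_i^2/(8(r_i-a)^3)$. In either case it adds at most $w_ie_i$.

Consider a cell whose pieces have weights $\omega_i$ and distances $\rho_i$ from $X$, indexed by their parent vertices. Let the subscript 0 denote a nearest piece. The numbers $h_i$ in the cell differ by at most $3a$, and $\rho_i^2-\rho_0^2=h_i^2-h_0^2$. Therefore

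$$0\le\rho_i-\rho_0\le\min\{3a,\ 6ah_i/\rho_i\}.$$

If $\rho_0\le4a$, every parent has $r_i\le8a$, and pooling adds at most $3a\sum\omega_i=3\sum\omega_ie_i$.

If $\rho_0>4a$, then $\rho_i\le2\rho_0$. The cell's term in $g$ is at most $\sum\omega_i(\rho_i^2+\rho_0^2)/(2\rho_0)$, so pooling adds at most

$$\sum\omega_i\frac{(\rho_i-\rho_0)^2}{2\rho_0}\le36\sum\omega_i\frac{a^2h_i^2}{\rho_i^3}\le54\sum\omega_ie_i .$$

The last step uses $\rho_i\ge7r_i/8$ when $r_i>8a$, and $h_i\le\rho_i$, $\rho_i>4a$ otherwise.

Altogether $g(X)-f(X)\le55\,d(X,9av)$. Since $d(X,\cdot)$ is convex and vanishes at zero, this is at most $\frac12d(X,tv)$. ∎

Geometrically, the error of pooling is governed by the curvature *along* the axis alone. The function $g$ is therefore accurate in a long valley, however steep its sides.

Our second extension uses deletion to detect such a valley.

LEMMA 3. *Given a point $Q$, a length $\rho>0$ and a unit vector $v$, one can compute with $O(m)$ vector and scalar operations a list of at most 42 unit vectors with the following property. If $Q,Y\in S(\delta)$ and $\|Y-Q\|\ge4\rho$, then there are $X\in S(3\delta)$ and $z$ in the list such that $|z\cdot(X-Q)|\ge\rho/512$.*

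*Proof.* Translate and scale so that $Q=0$ and $\rho=1$. Put $r_i=\|A_i\|$, delete $K=\{i:r_i\le1\}$, and let $T=\sum_{j\in J}w_jA_jA_j^{\mathsf T}/r_j^3$, whose trace is $s_J$. The list consists of $v$, the direction of $G_J$ if it is nonzero, and the basis from Lemma 2 applied to $T$ with $N=40$.

Let $e=Y/\|Y\|$, so that the segment from $0$ to $4e$ lies in $S(\delta)$. Put $\mu=\max\{w_K,s_J\}$. There are three cases.

(a) $\mu\le128\delta$. For $t=1/512$, (3) gives $\varphi(tv)\le2\delta+2tw_K+2t^2s_J\le3\delta$. Take $X=tv$.

(b) $\mu=w_K>128\delta$. Convexity on $J$ and the triangle inequality on $K$ give

$$\delta\ge f(4e)-f(0)\ge4G_J\cdot e+2w_K .$$

Hence $-G_J\cdot e\ge w_K/3$, while $\|G_J\|\le9w_K/8$ by (1). Take $X=e$ and $z=G_J/\|G_J\|$.

(c) $\mu=s_J>128\delta$. Apply (2) and Lemma 1 to the segment from $0$ to $e$. Since $r_j>1$ on $J$,

$$2\delta\ge\sum_{j\in J}\frac{w_jh_j^2}{32r_j^3}=\frac{s_J-e\cdot Te}{32}.$$

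Thus $e\cdot Te\ge s_J/2$, and $e\cdot\hat Te\ge s_J/4$. As $\|\hat T\|\le s_J$, the projection of $e$ on the range of $\hat T$ has length at least $1/2$. Some basis vector then has $|z\cdot e|\ge1/13$. Take $X=e$. ∎

## 4. ALGORITHM AND PROOF

LET $k$ be an integer exceeding a sufficiently large absolute constant. The algorithm proceeds in phases, each dividing the error bound by $k$. A phase begins with numbers $\Delta,\ell$ and points $P_1,P_2$ satisfying

$$P_1,P_2\in S(\Delta),\qquad\operatorname{diam}S(\Delta)\le\ell,\qquad\|P_1-P_2\|=\lambda\equiv\ell/k^2.\tag{4}$$

The numbers $\Delta$ and $\ell$ will never increase. Let $P$ be the midpoint of $P_1P_2$. The axis is the line through these points, with unit direction $v$.

To start, let $P_1$ be the weighted center of gravity and $f_0=f(P_1)$. Since $W\|P_1-M\|\le f(M)$, we have $f_0\le2f(M)$. Take $\Delta=2f_0$ and $\ell=6f_0/W$, and place $P_2$ at distance $\lambda$ from $P_1$ in the direction $A_1-A_2$. Then (4) follows from $f(P_2)\le f_0+W\lambda$ and $W\|X-Y\|\le f(X)+f(Y)$.

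Put $R=k^{16}$. Every vertex is initially *active*. At the start of a phase, each active vertex with $r_i\equiv\|P-A_i\|\ge(R+1)\ell$ is permanently *retired*. With $u_i=(P-A_i)/r_i$, we then add $w_i/r_i$ to a running total $\hat s$, and feed $(w_i/r_i)u_iu_i^{\mathsf T}$ to a sketch $\hat T$ with $N=R$. This sketch is kept throughout the run. Note that $\hat T\preceq\hat sI$.

Call the phase *round* if $\ell^2s(P,\ell)\le k^{13}\Delta$, and *thin* otherwise. Put $a=\ell/(2000k^4)$.

LEMMA 4. *In a thin phase, $S(\Delta)$ lies within distance $a$ of the axis.*

*Proof.* Otherwise $S(\Delta)$ contains a triangle of area at least $\lambda a/2$ and perimeter at most $3\ell$. It therefore contains a disk of radius $b=\lambda a/3$, with center $Z$, say.

Apply Lemma 1 at $Z$, with step $b$, in two orthogonal directions of the disk. For a vertex at distance $\rho$ from $Z$, the two values of $h_i^2$ sum to at least $\rho^2$. The two second differences thus sum to at least $b^2/(9(\rho+b))$: use the first lower bound if $\rho\ge b/2$, and the second otherwise.

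By (2), $b^2s(Z,b)\le36\Delta$. Also $s(P,\ell)\le2s(Z,b)$. Hence $\ell^2s(P,\ell)\le Ck^{12}\Delta$, and the phase is round. ∎

In a round phase, let $\bar A$ be the *unweighted* mean of the active vertices. Call an active vertex *outlying* if its distance from $\bar A$ exceeds $k^{-32}\ell$. Let $\nu$ be the number of outlying vertices, with $\nu=0$ in a thin phase.

LEMMA 5. *Let $H$ be $E^p$ or a given closed half-space. There is a procedure which returns a point $Y\in H$ satisfying*

$$f(Y)\le f(X)+3\Delta/k^2$$

*for every $X\in S(\Delta)$ whose ball of radius $\lambda$ lies in $H$. (It may return nothing if there is no such $X$.) It uses $O(m)+k^{O(1)}(\nu+1)$ vector operations and $O(m)+k^{O(1)}(\nu+L)$ scalar operations, provided $\Delta\ge\varepsilon f_0/2$.*

*Proof.* Take $P$ as origin and $\ell$ as the unit of length, multiplying the weights by $\ell$ so that $f$ is unchanged. The unit ball $B$ contains $S(\Delta)$. Let $F$ index the retired vertices, and let $f_F$ be their part of $f$.

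By (4), the midpoint has moved by at most a fraction $1/(R+1)$ of its distance from $A_i$ since $A_i$ was retired. Hence $r_i\ge R$ for $i\in F$. Using the current $r_i$ and $u_i$, define

$$T=\sum_{i\in F}\frac{w_i}{r_i}u_iu_i^{\mathsf T},\qquad q(X)=\tfrac12\left(s_F\|X\|^2-X\cdot TX\right).$$

For $X\in B$ we have exactly $f_F(X)=f_F(0)+G_F\cdot X+D(X)$, where

$$D(X)=\sum_{i\in F}w_i\,\frac{\|X\|^2-(u_i\cdot X)^2}{\|X-A_i\|+r_i+u_i\cdot X}.$$

The denominators lie between $2r_i-2$ and $2r_i+2$, so

$$(1-1/R)\,q\le D\le(1+2/R)\,q\quad\text{on }B.\tag{5}$$

*Thin phase.* For $X\in S(\Delta)$, (2) gives $D(X)-2D(X/2)\le2\Delta$, and then (5) gives $q(X)\le5\Delta$. Taking $X=P_1$ shows that $q(v)\le20k^4\Delta$.

Write $X=xv+y$ with $y\perp v$, and put

$$\hat q(X)=q(X)+\tfrac12\,y\cdot Ty=\tfrac12\left(s_F\|X\|^2-x^2\,v\cdot Tv-2x\,y\cdot Tv\right).$$

This convex function requires only the vector $Tv$, not the matrix $T$. Since $(u_i\cdot y)^2\le\|y\|^2(1-(u_i\cdot v)^2)$, Lemma 4 gives

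$$0\le\hat q-q\le a^2q(v)\le\Delta/k^4\quad\text{on }S(\Delta).$$

Let $g$ be the pooled function of the active vertices. It has $O(R^2/a^2)=k^{O(1)}$ possible cells. Define

$$g_1(X)=g(X)+f_F(0)+G_F\cdot X+(1+2/R)\,\hat q(X).$$

Then $g_1\ge f$ on $B$. On $S(\Delta)$, the last three terms exceed $f_F$ by at most $15\Delta/R+2\Delta/k^4\le\Delta/k^2$.

Given $X$ as in the lemma, put $X'=(1-k^{-2})X$, a point of $S(\Delta)\cap H$. With $t=1000a=1/(2k^4)$, the points $X'\pm tv$ are $(1-k^{-2})X+k^{-2}P_j$, $j=1,2$. At each of them $f$ is at most $f(X)+\Delta/k^2$. Theorem 3 for the active vertices and convexity for the retired ones now give

$$g_1(X')\le f(X)+2\Delta/k^2 .$$

It is therefore enough to minimize $g_1$ on $B\cap H$ to within $\Delta/k^2$.

Consider the span of $v$, $Tv$, $G_F$, the cell centers, and the normal of $H$. Projection on this span maps $B\cap H$ into itself and does not increase $g_1$. We may thus work in an orthonormal basis of it, in dimension $n=k^{O(1)}$.

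If $X$ exists, the feasible set contains a ball of radius $\lambda/2$. The variation of $g_1$ on $B$ is at most $C$ times the rescaled total weight, hence at most $Cf_0$. The ellipsoid method[11] (bisection if $n=1$) reaches the required accuracy in $O(n^2\ln(k^4/\varepsilon))$ steps, each of $k^{O(1)}$ scalar operations.

*Round phase.* Put $s=s(0,1)$, so that $s\le k^{13}\Delta$. We have $s_F\le2s$, and the active vertices have total weight at most $(R+2)s$. Form a convex function $g_2$ from $f$ by moving every active vertex that is not outlying to $\bar A$, and replacing $f_F$ by

$$f_F(0)+G_F\cdot X+\tfrac12\left(\hat s\|X\|^2-X\cdot\hat TX\right).$$

Moving the vertices changes $f$ by at most $k^{-32}(R+2)s$. Since retirement, each matrix $(w_i/r_i)(I-u_iu_i^{\mathsf T})$ has changed by at most $Cw_i/(Rr_i)$ in norm. Together with Lemma 2 and (5), this gives

$$|g_2-f|\le Cs/R\le\Delta/k^2\quad\text{on }B.$$

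Again it is enough to minimize $g_2$ on $B\cap H$ to within $\Delta/k^2$.

Optimality of $M$ bounds $\|\nabla f_F(M)\|$ by the active weight, and $\|G_F-\nabla f_F(M)\|\le2s_F$. Hence $g_2$ has subgradients of norm at most $CRs$ on $B$. The projected subgradient method[11] needs $O((Rsk^2/\Delta)^2)=k^{O(1)}$ steps. Each costs $O(\nu)+k^{O(1)}$ operations, since the moved vertices form a single term and projection on $B\cap H$ is explicit. ∎

After retiring vertices, a phase puts $\Delta'=\Delta/k$ and does the following.

1. Apply Lemma 5 with $H=E^p$, and call the result $Q$.
2. Apply Lemma 3 at $Q$ with $\rho=\ell/(320k)$. For each listed $z$, and for its negative, apply Lemma 5 with $H=\{Y:z\cdot(Y-Q)\ge\lambda\}$.
3. If some point $Y$ found in step 2 has $f(Y)\le f(Q)+\Delta'/2$, keep $\ell$. The new $P_1,P_2$ are $Q$ and the point at distance $\lambda$ from $Q$ toward $Y$.
4. Otherwise replace $\ell$ by $\ell/(2k)$, and each $P_j$ by $Q+(P_j-Q)/(2k)$.

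In either case $\Delta$ is replaced by $\Delta'$. The algorithm returns $P_1$ as soon as $\Delta\le\varepsilon f_0/2$.

*Proof of Theorem 1.* We first show that (4) is preserved. Lemma 5 with $X=M$ gives $\varphi(Q)\le3\Delta/k^2\le\Delta'/100$. By convexity the new points lie in $S(\Delta')$, and they are the required distance apart. Only the diameter bound in step 4 needs proof.

Suppose $\operatorname{diam}S(\Delta')>\ell/(2k)$. Then some $Y_0\in S(\Delta')$ is farther than $\ell/(4k)$ from $Q$. The point $Q+(Y_0-Q)/20$ lies in $S(\Delta'/10)$ and is at least $4\rho$ from $Q$. Lemma 3 supplies $X\in S(0.3\Delta')$ and, after a choice of sign, a vector $z$ with

$$z\cdot(X-Q)\ge\rho/512\ge2\lambda .$$

For this $z$, Lemma 5 returns $Y$ with $\varphi(Y)\le0.31\Delta'$. Thus step 3 applies, and step 4 is not reached.

Hence (4) always holds. The output has relative error at most $\varepsilon$, and the number of phases is at most $n=\lceil\ln(4/\varepsilon)/\ln k\rceil$.

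We next count the outlying vertices. Fix a value of $\ell$, and let $\Delta_1$ be the error bound in the first phase having that value. The point $M+2\ell v$ is outside $S(\Delta_1)$. In any round phase with this $\ell$, (3) therefore gives

$$\Delta_1<8\ell^2s(M,2\ell)\le8\ell^2s(P,\ell)\le8k^{13}\Delta .$$

So at most 14 round phases share a value of $\ell$. The mean minimizes the sum of squared distances, and therefore

$$\nu\le k^{64}\sum_{i\text{ active}}\|A_i-M\|^2/\ell^2 .$$

While $A_i$ is active, $\|A_i-M\|\le(R+2)\ell$. The distinct values of $\ell$ decrease geometrically, so the terms belonging to one vertex sum to at most $28(R+2)^2$ over all round phases. Thus the sum of $\nu$ over the entire run is at most $mk^{O(1)}$.

Each vertex is retired at most once, at a cost of $k^{O(1)}$. Each phase uses Lemma 3 once, and at most 85 applications of Lemma 5 and evaluations of $f$. For an absolute exponent $b$, the totals are therefore

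$$O\big(mn+k^b(m+n)\big)\ \text{vector operations},\qquad O\big(mn+k^b(m+nL)\big)\ \text{scalar operations}.$$

Take $k$ to be the larger of $\lfloor L^{1/(2b)}\rfloor$ and the constant required above. Then $k^b=O(\sqrt L)$ and $n=O(L/\ln L)$, which proves the theorem when $m\ge\sqrt L$.

If $m<\sqrt L$, first express the vertices in an orthonormal basis of their span, using $O(m^2)$ vector operations. Run the algorithm on these coordinates, using $O(L^{5/2})$ scalar operations, and convert the result back. ∎

## 5. LOWER BOUND AND PROOF

WE SHOW that each batch of $m/16$ dot products narrows down the minimum point by at most a fixed power of $m$.

Put $n=m/2$. Let $\mathcal E$ be the space of symmetric $n\times n$ matrices with zero diagonal, under the Frobenius norm. For a subspace $\mathcal N$ of $\mathcal E$ and $x\in E^n$, let $\sigma_j(x)$ be the $j$th largest singular value of the map $Z\mapsto Zx$ on $\mathcal N$. Note that $\sigma_1(x)\le\|x\|$.

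LEMMA 6. *If $\mathcal N$ has codimension at most $n^2/64$, every subspace $V$ of $E^n$ of dimension $n/8$ contains a unit vector $y$ with $\sigma_{n/2}(y)\ge1/4$. If $\mathcal N=\mathcal E$, every unit vector has this property.*

*Proof.* Let $\|y\|=1$. On $\mathcal E$, the adjoint of $Z\mapsto Zy$ sends $z$ to the off-diagonal part of $\frac12(zy^{\mathsf T}+yz^{\mathsf T})$. This matrix has squared norm

$$\tfrac12\|z\|^2+\tfrac12(z\cdot y)^2-\sum_iz_i^2y_i^2 .$$

The squared singular values therefore sum to $(n-1)/2$. The largest is at most 1, and the rest are at most $1/2$.

Restriction to $\mathcal N$ increases none of them, and reduces their sum by $\sum_l\|B_ly\|^2$, where the $B_l$ are an orthonormal basis of $\mathcal N^\perp$. Averaged over an orthonormal basis of $V$, this loss is at most $n/8$. For some $y\in V$ the sum is thus at least $3n/8-1/2$, as it is for all $y$ when $\mathcal N=\mathcal E$.

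If $\sigma_{n/2}(y)<1/4$, the sum would be less than $n/4+(n/2+1)/16$. This is impossible for $n\ge8$. ∎

*Proof of Theorem 2.* For $E\in\mathcal E$ with $\|E\|\le1/8$, let $a_1,\dots,a_n$ be unit vectors in $E^n$ with Gram matrix $I+E$. The vertices are $\pm a_i$. All have weight 1, except $+a_1$, which has weight $1+\mu$. Here

$$\tau=(4n)^{-(2r+1)},\qquad\mu=c_0\tau,$$

with $c_0$ a small absolute constant. Every dot product available to the algorithm is an affine function of $E$. Let $e_1$ be the first coordinate vector, and define

$$x(E)=\big((n-1)I-E\big)^{-1}e_1 .$$

We answer the questions in $r$ batches of $n/8$, according to a current matrix $E$, initially zero. Let $\mathcal N$ be the space of changes in $E$ that leave all past answers unaltered. At the start of batch $j$ we maintain

$$\sigma_{n/4}(x(E))\ge\beta\equiv(4n)^{-(2j-1)}.\tag{6}$$

This holds for $j=1$ by Lemma 6.

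Write $x=x(E)$. After the batch, interlacing of singular values gives $\sigma_{n/8}(x)\ge\beta$. So there is a subspace $V$ of dimension $n/8$ such that each unit $y\in V$ satisfies $Zx=\beta y/n$ for some $Z\in\mathcal N$ with $\|Z\|\le1/n$. At most $n^2/64$ questions have been asked, so we may choose $y$ by Lemma 6.

Put $x'=x(E+Z)$. Since $r\le n/8$, all matrices so obtained have norm at most $1/8$. Direct calculation gives

$$x'-x=\big((n-1)I-E-Z\big)^{-1}Zx=\frac{\beta y'}{n(n-1)},\qquad\|y'-y\|\le\tfrac18 .$$

Thus $\sigma_{n/2}(y')\ge1/8$, and by Weyl's inequality

$$\sigma_{n/4}(x)+\sigma_{n/4}(x')\ge\sigma_{n/2}(x'-x)\ge\beta/(8n^2).$$

One of $E$ and $E+Z$ therefore satisfies (6) for the next batch, and we make it current. After the last batch, both matrices agree with every answer, and $\|x'-x\|\ge\tau$.

It remains to relate $x(E)$ to the minimum point. At the origin, the part of $f$ with unit weights has gradient zero and Hessian $2(nI-\sum a_ia_i^{\mathsf T})$. This Hessian sends

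$$X_E=\tfrac12\mu\sum_ix_i(E)\,a_i$$

to $\mu a_1$. The remaining term $\mu\|X-a_1\|$ has gradient $-\mu a_1$ at the origin. Since $\|X_E\|\le2\mu/n$, Taylor's theorem gives $\|\nabla f(X_E)\|\le C\mu^2$.

On the ball $\|X\|\le1/20$, the unit vectors toward $a_1$ and $a_2$ have dot product at most $1/2$ in absolute value. These two vertices alone make the Hessian of $f$ at least $I/3$ there. Hence $\|M-X_E\|\le C\mu^2$.

The algorithm outputs the same combination of the $a_i$ for the two final matrices. Their Gram matrices are at least $7I/8$, so for one of them the output is at least $\mu\tau/5$ from $X_E$. If $c_0$ is small, it is at least $\mu\tau/10$ from $M$. Strong convexity near $M$ gives $\varphi\ge c\tau^4$ at the output. Since $f(M)\le2n+1$, the relative error is at least $m^{-Cr}$. ∎

## 6. EXAMPLES

TWO EXAMPLES explain why the algorithm must use more than gradients, and more than the descent regions of Ref. [12].

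The first adapts the classical construction of Ref. [10]. Consider a deterministic method that learns only values and subgradients of $f$, with $p=1$. We maintain a convex function that equals $b+\kappa|x-z|$ on an interval $|x-z|\le\rho$ containing no point yet examined. Begin with $|x|$ and $\rho=1$.

When a new point is presented, choose $z'=z\pm\rho/2$ on the side away from it. Replace the function by its maximum with

$$b+\tfrac34\kappa\rho+\tfrac18\kappa|x-z'|,$$

and answer from the new function. Nothing changes outside the old interval, and the description holds with $z'$, $\rho/4$ and $\kappa/8$.

Treat the output after $r$ evaluations as one further point. The final function is piecewise linear and equals $|x|$ for $|x|\ge1$. It is therefore a Fermat objective, with $2r+3$ vertices and minimum at most 1. The relative error of the output is at least $32^{-(r+1)}$. Such methods need $\Omega(L)$ evaluations.

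For the second example, place unit weights at $(\pm1,\pm\delta)$, with $\delta$ small, and start from $(1/2,0)$. Here

$$f(x,0)=4+\frac{2\delta^2}{1-x^2}+O(\delta^4),\qquad|x|\le\tfrac12 .$$

By symmetry and convexity, $f(x,y)$ is at least $f(x,0)$ and at least $4\sqrt{1+y^2}$. On the initial level set, therefore, $|x|\le1/2$ and $|y|\le C\delta$, and each distance equals $1\mp x+O(\delta^2)$.

Let $P'=(x',y')$ be a point of Ostresh's descent ball at $P=(x,y)$, or one of his subset iterates. The proofs of his Theorem 3 and Lemma 2 give, for a nonempty $J$,

$$f(P')+\frac12\sum_{j\in J}\frac{(\|P'-A_j\|-\|P-A_j\|)^2}{\|P-A_j\|}\le f(P).$$

Consequently

$$f(P')+\tfrac14\max\{0,\ |x'-x|-C\delta^2\}^2\le f(P).$$

The left side is convex in $P'$, so the inequality holds on the convex hull of $P$ and all these points. The total decrease available is $O(\delta^2)$. By the Cauchy–Schwarz inequality, $r$ such steps change $x$ by at most $C(r\delta^2+\delta\sqrt r)$. While $x\ge1/4$, the relative error is at least $c\delta^2$.

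Every method confined to these regions thus needs $\Omega(1/\varepsilon)$ steps in the worst case. This includes the nearest-vertex procedure proposed at the end of Ref. [12].

The algorithm of Section 4 escapes both limitations, but its constants are far too large for computation. Whether a simple method attains the same rate with moderate constants is left open.
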